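# Stability and Collapse Analysis of Self-Distillation with Centering and Sharpening

Claude

*Autonomous unpublished manuscript*

**Abstract.** DINO trains a student network to predict a teacher whose logits are centered and sharpened. Its authors observed that these two operations prevent collapse, and later experiments showed that most of its prototypes nevertheless become duplicates. This paper analyzes both phenomena through the mean flow of the algorithm. The starting point is that DINO, linearized at collapse, is relative temporal-difference learning with a discount factor $\gamma>1$ equal to the ratio of the two temperatures.

With linear function approximation and a slow teacher, two sharp thresholds emerge. Collapse is avoided from almost every initial condition if $\gamma\lambda>1$ and $\beta>\gamma-1$, where $\lambda$ is the maximal correlation between views and $\beta$ is the speed of the center relative to the teacher. If either inequality is reversed, an open set of initial conditions collapses. For nearly symmetric data with $r$ classes, the same two inequalities ensure that with high probability a large set of random prototypes merges into exactly $r$, one for each class.

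**Keywords:** self-supervised learning; representation collapse; temporal-difference learning.

## 1 Introduction

Let $(X,X')$ be two random views of one image, with values in a finite set $\mathsf X$. Their joint pmf $w$ is symmetric, with marginal $\pi$ and transition matrix $P(x,x')=w(x,x')/\pi(x)$. A network $f^\theta\colon\mathsf X\to\mathbb R^K$ produces one logit for each of $K$ *prototypes*.

DINO [4] maintains a student parameter $\theta$, a teacher parameter $\xi$, and a center $c\in\mathbb R^K$. We absorb the student temperature $\tau_{\sf s}$ into the logits and set $\gamma=\tau_{\sf s}/\tau_{\sf t}$, where $\tau_{\sf t}$ is the teacher temperature. With $\sigma$ the softmax, the two outputs are
$$p(x)=\sigma(f^\theta(x)),\qquad q(x)=\sigma\big(\gamma[f^\xi(x)-c]\big).$$
*Centering* is the subtraction of $c$, and *sharpening* means $\gamma>1$. The updates are
$$
\begin{aligned}
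\theta_{n+1}&=\theta_n+\alpha\,\partial f^{\theta_n}(X_n)^\top[q_n(X_n')-p_n(X_n)],\\
\xi_{n+1}&=m_{\sf t}\,\xi_n+(1-m_{\sf t})\theta_{n+1},\\
c_{n+1}&=m_{\sf c}\,c_n+(1-m_{\sf c})f^{\xi_n}(X_n').
\end{aligned}\tag{1}
$$
Put $\kappa=\alpha/(1-m_{\sf t})$ and $\beta=(1-m_{\sf c})/(1-m_{\sf t})$. On the teacher's time scale, the *mean flow* is
$$
\dot\theta=\kappa\,\mathsf E\big[\partial f^\theta(X)^\top(q(X')-p(X))\big],\qquad \dot\xi=\theta-\xi,\qquad \dot c=\beta[\pi(f^\xi)-c].\tag{2}
$$

The algorithm *collapses* when its output ceases to depend on the input. We measure this by the mutual information
$$\mathcal I=\sum_x\pi(x)D_{\rm KL}(q(x)\,\|\,\bar q),\qquad \bar q=\pi(q),$$
which is zero both for uniform outputs and when one prototype takes all the mass.

Two questions are addressed.

1. *Do centering and sharpening prevent collapse?* Caron et al. [4, Section 3.1] conclude from experiments that they do, given a momentum teacher.
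2. *Why do prototypes merge?* A released DINO model has 1078 distinct prototypes out of 65536, and in a closely related method the count hardly changes with $K$ [8]. The mechanism behind this *partial prototype collapse* is posed as a question, and studied empirically, in [1].

### 1.1 Centering as a relative TD baseline

An equilibrium of (2) is called *uniform* if $p(x)$ is uniform for every $x$. If each logit has a trainable bias, then every equilibrium with input-independent output is uniform: centering makes $q$ uniform, and the bias equation gives $p=q$.

At a uniform equilibrium define the tangent features $\psi(x)=\partial f^\theta(x)^\top(I-K^{-1}\mathbf 1\mathbf 1^\top)$. Let $\bar\psi=\pi(\psi)$, $R(0)=\mathsf E[\psi(X)\psi(X)^\top]$ and $R(1)=\mathsf E[\psi(X)\psi(X')^\top]$. If teacher and center followed the student without lag, the linearization of (2) would be a positive multiple of
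$$\bar A=-R(0)+\gamma R(1)-\gamma\bar\psi\bar\psi^\top.\tag{3}$$
This is the mean flow matrix of relative TD(0), with the stationary distribution as baseline, as studied by Sakha, Kamalapurkar and Meyn [14]. Their recursion for the baseline has the same form as the update of the center.

Their key idea is that this baseline contributes a symmetric term involving only the mean, while the rest of the matrix is governed by a Dirichlet form. With $u=\psi^\top v$ and $\mathcal E(u)=\frac12\mathsf E|u(X)-u(X')|^2$, it gives
$$v^\top\bar Av=(\gamma-1)\operatorname{Var}_\pi(u)-\gamma\,\mathcal E(u)-|\pi(u)|^2.\tag{4}$$
For $\gamma\le1$ this leads to the stability results of [14]. For $\gamma>1$, constant directions remain stable, while directions that vary little between views become unstable. That is the behavior needed to escape collapse.

### 1.2 The teacher flow

Suppose each logit ranges over a linear space $\mathcal H$ of functions on $\mathsf X$. Subtracting the average over $k$ from the logits and the center changes neither $p$ nor $q$, so these averages are normalized to zero.

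In DINO the momentum $m_{\sf t}$ is annealed to one, which motivates the limit $\kappa\to\infty$. The student is then the best response to the teacher's logits $z$:
$$S(z)=\arg\min\Big\{-\mathsf E\sum_k\sigma_k(z(X'))\log\sigma_k(f(X))\ :\ f\in\mathcal H^K,\ \textstyle\sum_kf_k=0\Big\}.\tag{5}$$
Writing $g=f^\xi$, we obtain the *teacher flow*
$$\dot g=S(\gamma[g-c])-g,\qquad\dot c=\beta[\pi(g)-c].\tag{6}$$

**Contributions.**

- For any smooth network, a positive eigenvalue of (3) makes the uniform equilibrium unstable, at all update rates (Prop. 2.1).
- For linear function approximation, the first question is answered globally. Fast centering suffices in (2) when $\gamma\lambda>1$ (Thm. 2.2). For (6) both thresholds are sharp, and the answer can be negative even when the teacher is slow (Thm. 2.3).
- A duplicated prototype is stable only if its part of the augmentation graph has spectral gap at least $1-\tau_{\sf t}/\tau_{\sf s}$. This gives a bound on classification error (Thm. 2.4).
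- Near a block model, the flow converges from random initialization and finds both the classes and their number (Thm. 2.5).

**Literature.** The existing explanations of DINO known to us do not analyze its dynamics. It is interpreted as a mixture model in [7], and Kittler et al. [10] justify centering as an approximate normalization by cluster priors. Wu et al. [17] replace the mechanism by an explicit regularizer. For related methods that use labels or an entropy penalty, Assran et al. [2] show that collapsed states are not stationary when the targets are non-uniform. In DINO the uniform state is stationary, so a different argument is needed.

Dynamical theory is available for methods with a predictor and a squared loss [16]. Tang et al. [15] connect such methods with the spectrum of a transition matrix in reinforcement learning. These analyses involve neither a softmax nor a center.

Partial prototype collapse is traced in [1] to joint training of the encoder and the prototypes. Thm. 2.5 shows that it also occurs with no trainable encoder. We know of no earlier proof of non-collapse, convergence or class recovery for DINO.

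Relative Q-learning for discounted problems is due to [5], and Dirichlet forms were applied to TD learning in [12]. The augmentation graph, and the use of its spectrum to bound classification error, come from HaoChen et al. [9]. The null-set arguments adapt those used for saddle points [11].

**Organization.** Section 2 states the results. Section 3 works through two examples and discusses the limits of the theory, and Section 4 concludes. All proofs are in the appendix.

## 2 Main Results

The following assumptions are used.

**(A0)** $w$ is symmetric and strictly positive, $K\ge2$, $\gamma>1$, and $\beta,\kappa>0$.

**(A1)** $f_k^\theta=b_k+W_k^\top\phi$ with $\theta=(b,W)$, where $\phi$ has linearly independent components and $\pi(\phi)=0$. The space $\mathcal H$ is spanned by $1$ and the components of $\phi$.

**(A1$^\bullet$)** (A1) holds with $\mathcal H=\mathbb R^{\mathsf X}$ (the tabular setting).

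Under (A1), the maximal correlation between views is
$$\lambda=1-\min\{\mathcal E(u)/\operatorname{Var}_\pi(u):u\in\mathcal H\text{ non-constant}\}.$$
"Null" and "almost every" refer to Lebesgue measure.

### 2.1 Collapse

**Proposition 2.1 (General networks).** *Assume (A0), and that $f^\theta$ is $C^2$ in $\theta$. If $\bar A$ has a positive eigenvalue at a uniform equilibrium, then so does the Jacobian of (2). The initial conditions from which (2) converges to any such equilibrium form a null set.*

This does not exclude collapse along an oscillating or unbounded trajectory. The next two theorems deal with those possibilities.

**Theorem 2.2 (Fast centering).** *Assume (A0)–(A1) and $\beta>\gamma\kappa/2$, and consider the mean flow (2).*

*(i) If $\gamma\lambda>1$, there is $\varepsilon_0>0$ such that $\limsup_{t\to\infty}\mathcal I_t\ge\varepsilon_0$ for almost every initial condition.*

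*(ii) If $\gamma\lambda<1$, the uniform equilibrium is locally exponentially stable.*

For a slow teacher the required speed of the center can be found exactly.

**Theorem 2.3 (Sharp thresholds).** *Assume (A0)–(A1), and consider the teacher flow (6).*

*(i) If $\beta>\gamma-1$ and $\gamma\lambda>1$, all solutions are bounded, and there is $\varepsilon_0>0$ such that $\limsup_{t\to\infty}\mathcal I_t\ge\varepsilon_0$ for almost every initial condition.*

*(ii) If $\beta>\gamma-1$ and $\gamma\lambda<1$, the uniform equilibrium is locally exponentially stable.*

*(iii) If $\beta<\gamma-1$, then for any value of $\lambda$ there is an open set of initial conditions on which*
$$\int_0^\infty\mathcal I_t\,dt\le\int_0^\infty H(\bar q_t)\,dt<\infty,$$
*where $H$ is entropy. This set contains every input-independent initial condition with distinct pairs $(g_k,c_k)$. If $\beta\le(\sqrt\gamma-1)^2$, then from each point of this set $q_t(x)$ converges to one vertex of the simplex, the same for all $x$.*

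Parts (ii) and (iii) are the two forms of collapse described in [4]: uniform output, and domination by one prototype.

### 2.2 Duplicate prototypes

Prototypes $k$ and $l$ are *duplicates* if $q_k=q_l$ as functions on $\mathsf X$. Sort the prototypes into groups of duplicates. Given $(X,X')$, draw prototypes independently from $q(X)$ and $q(X')$, and let $J,J'$ be their groups.

The *cell* of prototype $k$ is the pmf $w_k(x,x')\propto q_k(x)w(x,x')q_k(x')$. Let $\mathcal E_k$ be its Dirichlet form and $\operatorname{Var}_k$ the variance under its marginal.

**Theorem 2.4 (Duplicated cells are expanders).** *Assume (A0)–(A1$^\bullet$). For almost every initial condition, if (6) converges then its limit satisfies (i) and (ii).*

*(i) Each prototype $k$ that has a duplicate satisfies the Poincaré inequality*
$$\mathcal E_k(u)\ge(1-1/\gamma)\operatorname{Var}_k(u),\qquad u\colon\mathsf X\to\mathbb R.\tag{7}$$

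*(ii) For every labeling $\ell$ of the views there is a labeling $\hat\ell$ of the groups such that*
$$\mathsf P\{\hat\ell(J)\ne\ell(X)\}\le\frac{\gamma}{\gamma-1}\,\mathsf P\{\ell(X)\ne\ell(X')\}+\mathsf P\{J\ne J'\}+\mathsf P\{|J|=1\}.$$

*(iii) Suppose $P$ is invertible and $\gamma=a/b$ for positive integers $a,b$. Then every equilibrium has at most $a^{|\mathsf X|}$ groups, for any $K$, and $\mathsf P\{|J|=1\}=O(1/K)$.*

The last two terms in (ii) can be estimated without labels. The count in (iii) is crude, but it shows that partial prototype collapse is unavoidable at equilibrium as $K$ grows.

### 2.3 Convergence and class recovery

In the *block model*, $\mathsf X$ is divided into $r\ge2$ classes $S_1,\dots,S_r$ of equal size. The marginal is uniform and, for some $0<\lambda<1$,
$$P(x,\cdot)=\lambda\operatorname{Unif}(S_i)+(1-\lambda)\operatorname{Unif}(\mathsf X),\qquad x\in S_i.$$
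Denote the resulting pair pmf by $w_0$. The algorithm knows neither the classes nor $r$.

**Theorem 2.5 (Exactly $r$ prototypes remain).** *Assume (A0)–(A1$^\bullet$), $\gamma\lambda>1$ and $\beta>\gamma-1$. Before normalization, let the initial pairs $(g_k,c_k)$ be i.i.d., with a compactly supported density that is invariant under permutations of the views.*

*There are $\eta,C>0$, independent of $K$, such that whenever $\|w-w_0\|\le\eta$ the following hold with probability at least $1-Ce^{-K/C}$.*

*(i) The teacher flow converges to an exponentially stable equilibrium.*

*(ii) The limit has exactly $r$ groups of prototypes. Two views have the same most probable prototypes if and only if they belong to the same class.*

*(iii) The mean flow (2), started from the same teacher and center with $\theta_0=\xi_0$, has the same limit for all sufficiently large $\kappa$.*

In the block model, therefore, the inequalities that exclude collapse already give exact recovery.

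## 3 Examples

### 3.1 A block model in closed form

Take $\gamma=2$, so that the thresholds are $\lambda>1/2$ and $\beta>1$. At the equilibrium with $r$ equal groups, the teacher gives probability $s^2/(s^2+r-1)$ to the correct group. By (13) below, $s$ is the larger root of
$$(1-\lambda)(s^2+r-1)=r\lambda s.$$
For $r=10$ and $\lambda=0.9$ this gives $s\approx89.9$, and a probability of about $0.999$.

### 3.2 The published hyperparameters

DINO begins training with $\tau_{\sf s}=0.1$, $\tau_{\sf t}=0.04$ and $m_{\sf t}=0.996$. The condition $\beta>\gamma-1$ then reads $m_{\sf c}<0.994$. The ablation in the appendix of [4] reports success for $m_{\sf c}\in\{0,\,0.9,\,0.99\}$ and collapse for $m_{\sf c}=0.999$. The agreement is only suggestive, since those experiments use a deep network and time-varying schedules.

### 3.3 Discussion

All results concern mean flows. Sampling noise, Adam, weight decay and multi-crop are not modeled, and only Prop. 2.1 covers nonlinear networks. The initial center is taken to be generic, although it may be arbitrarily small.

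The threshold $\beta=\gamma-1$ is proved sharp for the teacher flow only. For general data, non-collapse is a statement about the limit superior, with a constant that is not explicit. Convergence is proved only near the block model, and the size of $\kappa$ needed in Thm. 2.5(iii) may depend on $K$ and the initial condition.

## 4 Conclusions

Centering plays the role of the stationary baseline in relative TD learning, and sharpening raises the discount factor above one. In the teacher flow, the center controls the mean logits when $\beta>\gamma-1$, and informative directions grow when $\gamma\lambda>1$. The same spectral test, applied within one cell, governs whether duplicate prototypes split apart. Convergence for strongly unbalanced classes, and the exact threshold at finite student speed, remain open.

## A Appendices

Write $\operatorname{osc}u=\max u-\min u$. A matrix is called *unstable* if it has an eigenvalue with positive real part. The constant $C$ may change from line to line.

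### A.1 Eigenvalues and null sets

The tolerance in the first lemma does not depend on the dimension. This is what allows $K$ to be large in Thm. 2.5.

**Lemma A.1.** *For each finite set $\mathcal F$ of real square matrices there is $\varepsilon>0$ with the following property. Let $\mathcal A$ be orthogonally similar to a block diagonal matrix, of any size, with blocks in $\mathcal F$. Let $V$ be a $C^1$ vector field with $\|\partial V-\mathcal A\|\le\varepsilon$ on a compact convex set $U$.*

*(i) If $\mathcal A$ is unstable, the initial conditions for which $\dot z=V(z)$ eventually stays in $U$ form a null set.*

*(ii) If $\mathcal A$ is Hurwitz, then $\partial V$ is Hurwitz on $U$, there is at most one equilibrium in $U$, and each solution that eventually stays in $U$ converges to an equilibrium.*

**Proof.** We use the inertia theorem [13]. If $B$ has no eigenvalue on the imaginary axis, there is a nonsingular symmetric $Q$ with $QB+B^\top Q\ge I$. The number of positive eigenvalues of $Q$ equals the number of eigenvalues of $B$ in the right half plane.

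Choose $\mu>0$ so that no eigenvalue $s$ of a matrix in $\mathcal F$ has $0<|\operatorname{Re}s|\le\mu$. Set $\nu=\mu$ in case (i) and $\nu=-\mu$ in case (ii). Applying the theorem blockwise to $\mathcal A-\nu I$ gives a matrix $Q$ with $\|Q\|\le L$, where $L$ depends only on $\mathcal F$. Take $\varepsilon=1/(2L)$. If $\dot\Delta=A_t\Delta$ with $\|A_t-\mathcal A\|\le\varepsilon$, then
$$\tfrac{d}{dt}\Delta^\top Q\Delta\ge2\nu\,\Delta^\top Q\Delta.\tag{8}$$
By convexity, this applies to the difference of two solutions in $U$. It also applies to $\Delta=\dot z$.

In case (i), pick $v$ with $v^\top Qv>0$. By (8), two solutions whose initial difference is a nonzero multiple of $v$ cannot both stay in $U$. The closed set of points whose forward orbit stays in $U$ thus meets each line parallel to $v$ at most once, and is null by Fubini's theorem. Its preimages under the time-$n$ maps, which are local diffeomorphisms, are also null.

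In case (ii), $Q$ is negative definite, so (8) gives exponential decay of $\Delta$. All three claims follow. ∎

It follows that *the initial conditions converging to any equilibrium with unstable Jacobian form a null set*. Indeed, each such equilibrium is the center of a ball to which (i) applies, and the interiors of countably many of these balls cover all such equilibria.

**Lemma A.2.** *Consider a $C^1$ vector field with an equilibrium at $0$ and solutions defined for all $t\ge0$. Let $\mathcal I\ge0$ be a continuous function of the state. Suppose that:*

*(a) there are $\varepsilon_1>0$ and a compact set $\mathcal K$ such that each solution with $\limsup\mathcal I_t<\varepsilon_1$ eventually stays in $\mathcal K$;*

*(b) the only bounded solution on $\mathbb R$ with $\mathcal I_t\equiv0$ is $z\equiv0$;*

*(c) the Jacobian at $0$ is unstable.*

*Then there is $\varepsilon_0>0$ such that $\limsup\mathcal I_t\ge\varepsilon_0$ for almost every initial condition.*

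**Proof.** Let $U$ be a ball around $0$ to which Lemma A.1(i) applies. It suffices to find $\varepsilon_0$ such that each solution with $\limsup\mathcal I_t<\varepsilon_0$ eventually stays in $U$.

If there is none, there are solutions $z^n$ and times $t_n\ge n$ with $z^n(t_n)\notin U$, such that $z^n(t)\in\mathcal K$ and $\mathcal I(z^n(t))<1/n$ for $t\ge t_n-n$. By Arzelà–Ascoli, a subsequence of $z^n(t_n+\cdot)$ converges to a nonzero bounded solution on $\mathbb R$ with $\mathcal I\equiv0$. This contradicts (b). ∎

### A.2 Proof of Prop. 2.1

At a uniform equilibrium $q(X')-p(X)=0$, so second derivatives of $f^\theta$ do not enter the Jacobian. With $D=\pi(\partial f^\theta)$, the linearization is
$$\dot\theta=\tfrac\kappa K\big[-R(0)\theta+\gamma R(1)\xi-\gamma\bar\psi c\big],\qquad\dot\xi=\theta-\xi,\qquad\dot c=\beta(D\xi-c).$$
We have $\bar\psi D=\bar\psi\bar\psi^\top$. Hence $\big((1+s)v,\ v,\ \frac{\beta}{\beta+s}Dv\big)$ is an eigenvector with eigenvalue $s>0$ whenever $v\neq0$ is in the kernel of
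$$N(s)=-\tfrac K\kappa s(1+s)I-(1+s)R(0)+\gamma R(1)-\tfrac{\gamma\beta}{\beta+s}\bar\psi\bar\psi^\top.$$
This matrix is symmetric, because $w$ is symmetric and the baseline is $\pi$. Its largest eigenvalue is positive at $s=0$, where $N(0)=\bar A$, and negative for large $s$. It therefore vanishes at some $s>0$. The second claim follows from the remark after Lemma A.1. ∎

### A.3 Proof of Thm. 2.2

Write $\xi=(b',W')$, $v=b-b'$ and $y=b'-c$. Then
$$\dot b=\kappa[\bar q-\pi(p)],\qquad\dot v=\dot b-v,\qquad\dot y=v-\beta y.$$
For (i) we check the hypotheses of Lemma A.2.

*(a)* Since $p$ and $q$ are bounded, $|\dot\theta|\le C$. So $\theta-\xi$ and $y$ are eventually bounded by a constant independent of the initial condition.

If $\mathcal I$ is small, Pinsker's inequality gives an index $k$ with $q_k(x)\ge1/(2K)$ for all $x$. For each $l$, the function $\log(q_l/q_k)$ is then at most $\log 2K$, and its mean is $\gamma(y_l-y_k)\ge-C$. It is therefore bounded in absolute value. This bounds $W'$, hence $W$, and gives $q_l(x)\ge1/C$.

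It follows that $\langle b,\bar q\rangle\le\max b-(\operatorname{osc}b)/C$. Also $p_l(x)\le Ce^{b_l-\max b}$, so $\langle b,p(x)\rangle\ge\max b-C$. Since $\sum_kb_k=0$, we get $\frac d{dt}|b|^2\le C-|b|/C$, which proves (a).

*(b)* If $\mathcal I\equiv0$ then $W'\equiv0$ and $W=W'+\dot W'\equiv0$. Hence $\dot b=\kappa[\sigma(\gamma y)-\sigma(b)]$. The softmax is the gradient of a convex function with Hessian at most $I/2$, so co-coercivity gives $\kappa\langle\dot b,\gamma y-b\rangle\ge2|\dot b|^2$. Consequently
$$\tfrac d{dt}\tfrac\kappa2|b|^2\le\tfrac{\gamma^2\kappa^2}4|y|^2-|\dot b|^2,\qquad\tfrac d{dt}|v|^2\le|\dot b|^2-|v|^2,\qquad\tfrac d{dt}\beta|y|^2\le|v|^2-\beta^2|y|^2.$$
The sum $\mathcal V=\frac\kappa2|b|^2+|v|^2+\beta|y|^2$ satisfies $\dot{\mathcal V}\le-(\beta^2-\gamma^2\kappa^2/4)|y|^2$.

If $y\equiv0$, then $v\equiv0$, $\dot b\equiv0$ and $b\equiv0$. By the invariance principle, a bounded solution on $\mathbb R$ tends to $0$ as $t\to-\infty$. Since $\mathcal V$ is non-increasing, it vanishes identically.

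*(c)* In (4) take $u=(u_0,-u_0,0,\dots,0)$, where $u_0$ is centered and attains $\lambda$. The right side is $(\gamma\lambda-1)\operatorname{Var}_\pi(u)>0$, so Prop. 2.1 applies. The averages over $k$ contribute only the eigenvalues $0,-1,-\beta$, so the positive eigenvalue survives normalization.

For (ii), the linearization splits into two parts. The part in $(b,v,y)$ is asymptotically stable by the argument in (b). In the other part, each $W'_k$ solves
$$\ddot W_k'+(I+\tfrac\kappa K\Sigma_0)\dot W_k'+\tfrac\kappa K(\Sigma_0-\gamma\Sigma_1)W_k'=0,$$
where $\Sigma_0=\mathsf E[\phi(X)\phi(X)^\top]$ and $\Sigma_1=\mathsf E[\phi(X)\phi(X')^\top]$. Both coefficient matrices are positive definite when $\gamma\lambda<1$, so this damped oscillator is asymptotically stable. ∎

### A.4 Proof of Thm. 2.3

**Lemma A.3.** *The map $S$ is smooth, and $S(z)=z$ when $z$ is input-independent with $\sum_kz_k=0$. There is $B<\infty$ such that for all $z,k,l$, with $f=S(z)$,*
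$$\operatorname{osc}(f_k-f_l)\le B,\qquad|\pi(f_k-f_l)-\pi(z_k-z_l)|\le B+\operatorname{osc}(z_k-z_l).$$

**Proof.** Let $q=\sigma(z)$ and $p=\sigma(f)$. The objective in (5) is coercive with positive definite Hessian on its domain. So the minimizer is unique, depends smoothly on $z$, and is characterized by
$$\pi(u\,p_k)=\pi(u\,Pq_k),\qquad u\in\mathcal H,\ 1\le k\le K.\tag{9}$$
This gives the claim for input-independent $z$. Taking $u=1$ gives $\pi(p_k)=\bar q_k$.

Let $\delta=\min P(x,x')/\pi(x')$, so that $Pq_k\ge\delta\bar q_k$. Relabel so that $\bar q_1\ge1/K$. The minimum in (5) is at most $\log K$ and is a sum of non-negative terms. Hence $p_1\ge e^{-B_1}$, with $B_1=K\log K/(\delta\pi_{\min})$.

Fix $k$, and let $a=\max(f_k-f_1)$ and $u=a-(f_k-f_1)\ge0$. Then $p_k=p_1e^{a-u}$, so $\pi(up_k)\le e^a$ and $\bar q_k=\pi(p_k)\ge\pi_{\min}e^{a-B_1}$. By (9),
$$e^a\ge\pi(u\,Pq_k)\ge\delta\,\pi_{\min}^2\,e^{a-B_1}\max u.$$
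This bounds $\operatorname{osc}(f_k-f_1)=\max u$ and proves the first inequality.

For the second, the number $\log(\bar q_k/\bar q_l)=\log(\pi(p_k)/\pi(p_l))$ lies between the extremes of $z_k-z_l$, and also between those of $f_k-f_l$. ∎

For $k\neq l$ put $Y^{kl}=(\pi(g_k-g_l),\,c_k-c_l)$. By the lemma,
$$\operatorname{osc}(g_k-g_l)(t)\le e^{-t}\operatorname{osc}(g_k-g_l)(0)+(1-e^{-t})B,$$
$$\dot Y^{kl}=MY^{kl}+(d_t,0),\qquad M=\begin{pmatrix}\gamma-1&-\gamma\\\beta&-\beta\end{pmatrix},\qquad|d_t|\le B+\gamma\operatorname{osc}(g_k-g_l).\tag{10}$$
In particular, solutions exist for all $t\ge0$. The input-independent states form an invariant subspace, on which $d_t=0$. The matrix $M$ has determinant $\beta$ and trace $\gamma-1-\beta$.

Differentiating (9) shows that $\partial S(0)$ acts on each logit as $\Pi P$, where $\Pi$ is the $L^2(\pi)$ projection onto $\mathcal H$. The Jacobian of (6) at $0$ therefore consists of copies of $M$, and of $\gamma\Pi P-I$ restricted to centered functions. The latter is self-adjoint, with largest eigenvalue $\gamma\lambda-1$.

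*(i) and (ii).* If $\beta>\gamma-1$, then $M$ is Hurwitz. By (10), all solutions eventually stay in one compact set, and hypotheses (a) and (b) of Lemma A.2 hold. The Jacobian is unstable if $\gamma\lambda>1$ and Hurwitz if $\gamma\lambda<1$.

*(iii).* Now both eigenvalues of $M$ have positive real part. Let $R=[B+\gamma(B+1)]\int_0^\infty\|e^{-Ms}\|ds$. Let $O$ be the open set on which $\operatorname{osc}(g_k-g_l)<B+1$ and $|Y^{kl}|>R$ for all $k\ne l$. The initial conditions whose solution enters $O$ form an open set, which contains the input-independent points named in the theorem.

From a point of $O$, variation of constants gives
$$|Y_t^{kl}-e^{Mt}Y_\infty^{kl}|\le R,\qquad Y_\infty^{kl}=Y_0^{kl}+\int_0^\infty e^{-Ms}(d_s,0)\,ds\ne0.$$
So $y_t^{kl}=(1,-1)Y_t^{kl}$ stays within a constant of $\varphi(t)=(1,-1)e^{Mt}Y_\infty^{kl}$. The rows $(1,-1)$ and $(1,-1)M$ are linearly independent, so $\varphi\not\equiv0$.

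The eigenvalues of $M$ are real exactly when $\beta\le(\sqrt\gamma-1)^2$, and then $\varphi$ tends exponentially to $+\infty$ or $-\infty$. Otherwise $\varphi(t)=Ae^{\mu t}\sin(\omega t+\omega_0)$ with $\mu>0$. In that case the integral of $e^{-\gamma|\varphi|/2}$ over a period starting at $t$ is $O(e^{-\mu t})$. In both cases $e^{-\gamma|y_t^{kl}|/2}$ is integrable.

At time $t$, let $k$ maximize $\pi(g_k)-c_k$. Then $q_l(x)\le Ce^{-\gamma|y_t^{kl}|}$ for all $x$ and all $l\ne k$. Hence
$$\mathcal I_t\le H(\bar q_t)\le C\sum_{j\ne l}e^{-\gamma|y_t^{jl}|/2}.$$
When the eigenvalues are real, the maximizer $k$ is eventually constant and $q_k(x)\to1$. ∎

### A.5 Proof of Thm. 2.4

Under (A1$^\bullet$), equation (9) gives $p_k=Pq_k$. We also use the bound
$$\operatorname{osc}\log Pu\le B_0:=\max_{x,x',y}\log\frac{P(x,y)}{P(x',y)}\qquad\text{for all }u>0.\tag{11}$$

*(i).* Suppose $q_k=q_l$ at an equilibrium. Perturb $(g_k,c_k)$ by $(u,c')$ and $(g_l,c_l)$ by $-(u,c')$. The softmax denominator is unchanged to first order. These perturbations therefore form an invariant subspace of the Jacobian, on which
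$$\dot u=\gamma T_k(u-c')-u,\qquad T_k(x,x')=P(x,x')q_k(x')/Pq_k(x).$$
The matrix $T_k$ is the reversible transition matrix of the cell $w_k$. Modulo constants, the dynamics are $\dot u=(\gamma T_k-I)u$. If (7) fails, the second eigenvalue of $T_k$ exceeds $1/\gamma$, so the Jacobian is unstable. Only a null set of initial conditions converges to such equilibria.

*(ii).* Let $j$ be a group with at least two members. Given $J=J'=j$, the pair $(X,X')$ is distributed as its cell. Let $\nu_j$ be the conditional law of $\ell(X)$, and let $\hat\ell(j)$ be a mode of $\nu_j$. Summing (7) over the indicators of the labels gives
$$\mathsf P\{\ell(X)\ne\ell(X')\mid J=J'=j\}\ge(1-\tfrac1\gamma)\Big(1-\sum_i\nu_j(i)^2\Big)\ge(1-\tfrac1\gamma)\big(1-\max_i\nu_j(i)\big).$$
Multiply by $\mathsf P\{J=J'=j\}$ and sum over these groups. In all remaining outcomes, $J\neq J'$ or $|J|=1$.

*(iii).* At an equilibrium, $q_k=(p_k/G_k)^\gamma/Z$, where $G_k=\exp\pi(\log p_k)$ and the positive function $Z$ is common to all $k$. Since $p_k=Pq_k$ and $\gamma>1$, a positive multiple $v_k$ of $p_k$ solves $v=P(v^\gamma/Z)$. Moreover, $v_k$ determines $q_k$. Writing $v=u^b$ gives
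$$u(x)^a=Z(x)\sum_{x'}P^{-1}(x,x')\,u(x')^b,\qquad x\in\mathsf X.$$
Because $a>b$, these equations reduce every polynomial in $u$ to one of degree less than $a$ in each variable. Polynomials interpolate arbitrary values on finite sets, so there are at most $a^{|\mathsf X|}$ solutions.

Finally, (11) gives $q_k\le e^{2\gamma B_0}/K$. Hence $\mathsf P\{|J|=1\}\le a^{|\mathsf X|}e^{2\gamma B_0}/K$. ∎

### A.6 Proof of Thm. 2.5

Let $\Gamma$ subtract from a function its uniform average over $\mathsf X$. Regard the prototypes as particles $z_k=(g_k,c_k)$ solving $\dot z_k=F(z_k,\zeta)$, where
$$F(g,c,\zeta)=\Big(\log Pe^{\gamma(g-c)-\zeta}-g,\ \ \beta[\pi(g)-c]\Big),\qquad\zeta=\Gamma\log\frac1K\sum_le^{\gamma(g_l-c_l)}.\tag{12}$$
The function $e^{\gamma(g_k-c_k)-\zeta}$ equals $q_k$ times a factor independent of $k$ and $x$. So subtracting averages over $k$ maps solutions of (12) to solutions of (6). It suffices to prove (i) and (ii) for (12).

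By (11), $\operatorname{osc}g_k$ stays bounded, and hence so does $\zeta$. The pair $(\pi(g_k),c_k)$ solves a linear equation with Hurwitz matrix $M$ and bounded input. Thus all particles stay in a compact convex set $\mathcal K$ that does not depend on $K$, or on $w$ near $w_0$.

We first study a single particle with $w=w_0$ and $\zeta=0$, and write $F_0$ for its vector field. Its equilibrium equation is the tree recursion of the Potts model, for which similar classifications are known [6]. The Lyapunov function below is a version of the ratio maximized by the nonlinear power method [3]. Let $\chi_i=\mathbf 1_{S_i}-1/r$.

**Lemma A.4.** *(i) $F_0$ has finitely many zeros. Among them are $e_1,\dots,e_r$, at which $g-c=(\log s_\star)\chi_i$ for some $s_\star>1$ and the Jacobian is Hurwitz. At every other zero the Jacobian is unstable.*

*(ii) For each $\rho>0$ there is $\delta_0>0$ such that any $C^1$ curve in $\mathcal K$ with $|\dot z-F_0(z)|\le\delta_0$ eventually stays within $\rho$ of a single zero of $F_0$.*

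**Proof.** With $h=\Gamma g$ and $Y=(\pi(g),c)$, the equation is triangular:
$$\dot h=V(h):=\Gamma\log Pe^{\gamma h}-h,\qquad\dot Y=MY+\big(\pi(\log Pe^{\gamma h}),0\big).$$
Since $M$ is Hurwitz, it suffices to prove both claims for $h$.

*(i).* We have $\partial V=\gamma\Gamma T-I$, where $T(x,x')=P(x,x')e^{\gamma h(x')}/Pe^{\gamma h}(x)$. At a zero, $v=e^h$ is constant on classes, and for some $\vartheta>0$ its values satisfy
$$\vartheta v_i=\lambda v_i^\gamma+(1-\lambda)\pi(v^\gamma).$$
By strict convexity there are at most two values. If there is only one, then $h=0$ and $\partial V$ has the eigenvalue $\gamma\lambda-1>0$.

Otherwise let the values be $v_-<v_+$, with $j$ classes at $v_+$. With $\epsilon=(1-\lambda)/r$, the equilibrium condition for the ratio $s=v_+/v_-$ is
$$\Psi_j(s):=\epsilon js^{\gamma+1}-(\lambda+\epsilon j)s^\gamma+(\lambda+\epsilon(r-j))s-\epsilon(r-j)=0.\tag{13}$$
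By Descartes' rule of signs, which holds for real exponents, $\Psi_j$ has at most three positive roots counted with multiplicity. So there are finitely many zeros.

Consider a centered, class-constant function supported on the classes with value $v_\pm$. It is an eigenvector of $\gamma T$ with eigenvalue $\gamma\lambda v_\pm^{\gamma-1}/\vartheta$. This is the slope of the convex function above divided by the slope of the line it crosses. It exceeds one at $v_+$ and lies in $(0,1)$ at $v_-$. Hence $\partial V$ is unstable when $j\ge2$.

For $j=1$ we have $\Psi_1(0)<0$, $\Psi_1(1)=0$, $\Psi_1'(1)=1-\gamma\lambda<0$ and $\Psi_1(\infty)=\infty$. So there is one root in $(0,1)$ and exactly one root $s_\star>1$, and $\Psi_1'(s_\star)>0$. On the invariant line $h=a\chi_i$ the flow is $\dot a=\log\Lambda(e^a)-a$, where
$$\Lambda(s)=\frac{(\lambda+\epsilon)s^\gamma+\epsilon(r-1)}{\epsilon s^\gamma+\lambda+\epsilon(r-1)}.$$
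Here $\Lambda'>0$, and $\Psi_1$ is $s-\Lambda(s)$ times a positive function. Thus $\chi_i$ is an eigenvector of $\gamma\Gamma T$ with eigenvalue $\Lambda'(s_\star)\in(0,1)$.

The other class-constant directions are those supported at $v_-$. All remaining eigenvalues of $\Gamma T$ vanish, since the range of $T$ consists of class-constant functions. So $\partial V$ is Hurwitz.

*(ii).* Define
$$\mathcal L(h)=\frac1{2\gamma}\log\pi\big(e^{\gamma h}Pe^{\gamma h}\big)-\frac1{\gamma+1}\log\pi\big(e^{(\gamma+1)h}\big).$$
By symmetry of $w_0$, its gradient is $\nu_1-\nu_2$, for the pmfs $\nu_1\propto\pi e^{\gamma h}Pe^{\gamma h}$ and $\nu_2\propto\pi e^{(\gamma+1)h}$. Also $V=\Gamma\log(\nu_1/\nu_2)$. Therefore
$$\nabla\mathcal L\cdot V=\sum_x(\nu_1-\nu_2)\log(\nu_1/\nu_2),$$
which is positive unless $V(h)=0$.

We may assume that the $\rho$-balls around the zeros are disjoint. Let $\rho_1<\rho/2$. If $\delta_0$ is small, then outside the $\rho_1$-balls the curve satisfies $\dot{\mathcal L}\ge\frac12\nabla\mathcal L\cdot V$, which is bounded away from zero. So it visits these balls at arbitrarily late times.

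Call an excursion between visits *long* if it reaches distance $\rho$ from the zero $e$ near which it began. It then crosses the shell with radii $\rho/2$ and $\rho$ at bounded speed. So it increases $\mathcal L$ by at least some $a(\rho)>0$ independent of $\rho_1$.

Choose $\rho_1$ so that $\mathcal L$ varies by less than $a(\rho)/2$ on each $\rho_1$-ball. A long excursion then ends near a zero $e'$ with $\mathcal L(e')>\mathcal L(e)$, and any other excursion returns to the same ball. Hence there are only finitely many long excursions. ∎

The particles also interact through $\zeta$. The next lemma shows that this feedback preserves stability on the whole range $\beta>\gamma-1$.

**Lemma A.5.** *For $w=w_0$ and $K=r$, the configuration $(e_1,\dots,e_r)$ is an equilibrium of (12), and its Jacobian $A_\star$ is Hurwitz.*

**Proof.** By symmetry $\zeta=0$ at this configuration, and $q_i=q_-+(q_+-q_-)\mathbf 1_{S_i}$ with $q_+>q_->0$. Let $T_i$ be the matrix $T$ at $e_i$. Let $u_i$ and $Y_i$ denote perturbations of $\Gamma g_i$ and $(\pi(g_i),c_i)$, and put $y_i=(1,-1)Y_i$. The linearization is
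$$\dot u_i=\Gamma T_i(\gamma u_i-\zeta)-u_i,\qquad\dot Y_i=MY_i+\big(\pi(T_i[\gamma u_i-\zeta]),0\big),\qquad\zeta=\gamma\Gamma\sum_iq_i(u_i+y_i).$$

Suppose $s$ is an eigenvalue with $\operatorname{Re}s\ge0$. By conjugation we may take $\operatorname{Im}s\ge0$. In an eigenvector, $u_i$ and $\zeta$ are constant on classes, so we view them as zero-sum vectors in $\mathbb C^r$. Lemma A.4(i) implies $\zeta\ne0$.

Let $E_iv=\frac r{r-1}v(i)\chi_i$ be the orthogonal projection onto $\chi_i$. On zero-sum vectors, $\sum_iE_i=\frac r{r-1}I$. The previous proof shows that
$$\Gamma T_i=t_1E_i+t_2(I-E_i),\qquad\pi(T_iv)=t_0\,v(i),$$
with $0<\gamma t_1,\gamma t_2<1$ and $t_0=\frac r{r-1}\pi(T_i\chi_i)$. Here $t_0>0$, because $T_i(x,S_i)>P(x,S_i)$ for all $x$.

Define
$$L_j=\frac{t_j}{s+1-\gamma t_j}\quad(j=1,2),\qquad L_0=\frac{s}{s^2+(\beta+1-\gamma)s+\beta}.$$
Solving the first two equations gives
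$$u_i=-[L_1E_i+L_2(I-E_i)]\zeta,\qquad y_i=-t_0L_0(1+\gamma L_1)\zeta(i).$$
Substituting in the third and cancelling $\zeta$ gives
$$-1=a_1L_1+a_2L_2+a_0L_0(1+\gamma L_1),\tag{14}$$
with the non-negative coefficients
$$a_1=\gamma\Big(q_++\frac{q_-}{r-1}\Big),\qquad a_2=\gamma q_-\frac{r(r-2)}{r-1},\qquad a_0=\gamma t_0(q_+-q_-).$$

Both $L_1$ and $L_2$ have positive real part and non-positive imaginary part. By (14), $N=a_0L_0(1+\gamma L_1)$ then has $\operatorname{Re}N<0$ and $\operatorname{Im}N\ge0$. Hence $\operatorname{Re}\big[N\,\overline{(1+\gamma L_1)}\big]<0$, which says that $\operatorname{Re}L_0<0$.

But either $L_0=0$, or $1/L_0=s+\beta/s+(\beta+1-\gamma)$ has positive real part. This is a contradiction. ∎

We now prove the theorem. Let $\mathcal F$ consist of $A_\star$ and the Jacobians of $F_0$ at its zeros, and take $\varepsilon$ from Lemma A.1. Constants are chosen in the order $\rho,\delta,t_\star,\eta$, with $\eta\le\delta$, and none depends on $K$. In Steps 2 and 3 the constant $C$ is independent of these choices and of $K$.

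**Step 1: most particles select a class.** Let $\hat z_k$ solve $\dot z=F_0(z)$ from $z_k(0)$. By Lemmas A.4 and A.1, it converges almost surely to one of the $e_i$. By symmetry each has probability $1/r$. Choose $t_\star$ so that
$$\mathsf P\{|\hat z_k(t_\star)-e_i|\le\delta/2\}\ge(1-\delta/2)/r\qquad\text{for each }i.$$
The permutations preserving $w_0$ act transitively on $\mathsf X$. So $\mathsf E\,e^{\gamma(\hat g_k(t,x)-\hat c_k(t))}$ does not depend on $x$.

The $\hat z_k$ are independent, bounded and uniformly Lipschitz in time. Hoeffding's inequality, applied on a finite time grid, shows that the following hold with probability at least $1-Ce^{-K/C}$:

- each $e_i$ has at least $K_0=\lceil(1-\delta)K/r\rceil$ of the points $\hat z_k(t_\star)$ within distance $\delta/2$;
- the field $\zeta$ computed from the $\hat z_k$ has norm at most $\eta$ on $[0,t_\star]$.

The vector field of (12) is Lipschitz in the norm $\|z\|_\infty=\max_k|z_k|$, uniformly in $K$. By Gronwall's inequality, $\|z(t_\star)-\hat z(t_\star)\|_\infty\le\delta/2$ if $\eta$ is small. On this event, select $K_0$ particles within $\delta$ of each $e_i$, and call them the *core*. At most $\delta K$ particles lie outside the core.

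**Step 2: the core stays in place.** Let $\mathcal A_0$ be the Jacobian of (12) for $w=w_0$ and $rK_0$ particles, with $K_0$ at each $e_i$. On perturbations that are equal within each group it acts as $A_\star$. Perturbations that sum to zero within each group leave $\zeta$ unchanged, and on them it acts as copies of $\partial F_0(e_i)$.

These two subspaces are orthogonal complements. Hence $\mathcal A_0$ has the form required in Lemma A.1, and $\|e^{t\mathcal A_0}u\|_\infty\le Ce^{-t/C}\|u\|_\infty$.

The deviations $u$ of the core particles from their zeros satisfy
$$\dot u=\mathcal A_0u+O(\|u\|_\infty^2+\delta).$$
The term $\delta$ accounts for the other particles and for $w-w_0$. For small $\delta$, variation of constants and a continuity argument give $\|u_t\|_\infty\le C\delta$ for all $t\ge t_\star$. Hence $|\zeta_t|\le C\delta$.

Every particle, in the core or not, now satisfies $|\dot z_k-F_0(z_k)|\le C\delta$. Choose $\delta$ so that $C\delta\le\min(\rho,\delta_0)$. By Lemma A.4(ii), each $z_k$ eventually stays within $\rho$ of a zero $e(k)$. Let $U$ be the product of these closed balls.

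**Step 3: the remaining particles join the core.** Let $\mathcal A$ be the direct sum of $\mathcal A_0$ and the matrices $\partial F_0(e(k))$ for $k$ outside the core. The Jacobian of (12) has blocks
$$\mathbf 1\{k=l\}\,\partial_zF(z_k,\zeta)+\partial_\zeta F(z_k,\zeta)\,\partial_{z_l}\zeta,\qquad\text{with }\|\partial_{z_l}\zeta\|\le C/K.$$

On $U$, the first term differs from its counterpart in $\mathcal A$ by at most $C(\rho+\delta)$. The second differs by at most $C(\rho+\delta)/K$ when $k$ and $l$ are both in the core. It is at most $C/K$ for the other pairs, of which there are at most $2\delta K^2$. Bounding the second term in Frobenius norm, we find that the Jacobian is within $C(\rho+\sqrt\delta)$ of $\mathcal A$ on $U$. Choose $\rho$ and $\delta$ to make this at most $\varepsilon$.

If some $e(k)$ is not among $e_1,\dots,e_r$, then $\mathcal A$ is unstable. For each $K$ there are finitely many choices of the core and of the $e(k)$, and the initial condition has a density. By Lemma A.1(i), this case has probability zero.

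Otherwise $\mathcal A$ is Hurwitz. Lemma A.1(ii) gives convergence to the unique equilibrium in $U$, which is exponentially stable. This proves (i).

Exchanging two particles with $e(k)=e(l)$ preserves both $U$ and the equations. By uniqueness, their limits coincide. If $e(k)=e_i$, the limit of $g_k-c_k$ is within $C\rho$ of $(\log s_\star)\chi_i$. For small $\rho$ the $r$ groups are therefore distinct, and the most probable prototypes on $S_i$ are exactly those of group $i$. This proves (ii).

**Step 4: finite student speed.** Write (6) as $\dot z=V(z)$, in parameter coordinates centered at the limit. In (2), let $d$ be the difference between $\theta$ and the parameter of the best response (5). Then $\dot z=V(z)+(d,0)$. The student's loss is strongly convex on bounded sets, so on any fixed bounded set
$$\tfrac d{dt}|d|\le-(\kappa/C-C)|d|+C|V(z)|.$$
For large $\kappa$ this gives $|d_t|\le Ce^{-\kappa t/C}+C/\kappa$. By Gronwall's inequality, $z$ converges to the solution of (6) on finite time intervals as $\kappa\to\infty$.

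By (i), near $0$ there is a norm for which $\frac d{dt}\|z\|\le-\|z\|/C+C|d|$ and $|V(z)|\le C\|z\|$. For a small fixed $a>0$ and all large $\kappa$, the function $\|z\|+a|d|$ therefore decays exponentially on a neighborhood of $0$ that does not depend on $\kappa$. By the finite-time approximation, the solution enters this neighborhood when $\kappa$ is large. This proves (iii). ∎
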